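# The Reach and the Price of Forecasts from Latent Variable Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable scaling laws forecast the benchmark score of a large language model (LLM) before it is trained. Their existing guarantees assume that an entire benchmark follows one logistic curve. We let each of the $M$ items have its own unknown difficulty and skill loadings, and determine how far a forecast can reach and how much compute it must cost.

Let $C$ be the compute of the target, and suppose that the odds of solving an item grow at most like $C^\kappa$. A leaderboard of $N$ families of small LLMs reaches $C^\kappa\asymp N\log M$ with responses to open-ended items, and $C^\kappa\asymp\sqrt N\log^{3/2}M$ with responses to multiple-choice items. Benchmark scores reach at most $N^{o(1)}$.

We also find, up to a constant factor, the least compute needed by a forecaster who trains pilot LLMs adaptively and evaluates each once. Forecasting is cheaper than training the target by a power of $C$ exactly when $\kappa<1$ for open-ended items or $\kappa<1/2$ for multiple-choice items, and never with scores alone. When $\kappa\ge2$, no strategy saves more than a constant factor.

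## 1 Introduction

A scaling law is valuable when it predicts the outcome of an expensive training run from cheap ones. For benchmark performance the empirical record is mixed: some scores have been predicted well in advance, while others stay near chance and then rise unexpectedly. It has been unclear which failures come from the fitting method and which come from the data.

### 1.1 Motivating Application

Cai et al. (2025) analyze the Open LLM Leaderboard with a latent variable model. Each LLM has a skill vector, equal to a family effect plus a linear function of its covariates, and each benchmark score follows a logistic curve in these skills. They prove root-$N$ asymptotic normality as the number $N$ of families grows, and they construct prediction intervals for larger LLMs. Read literally, their model lets enough small LLMs determine the expected score of an arbitrarily large one.

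A benchmark score, however, is an average over items of very different difficulty, and an average of logistic curves is not logistic. Small LLMs mostly reveal the easy items, whereas the target's score depends on the hard ones. Cai et al. name item-level modeling as their first open direction. Truong et al. (2026) and Hawkins and Blankevoort (2026) have since found that item-level models fit scaling data well.

This raises two questions. How far beyond the observed LLMs can such a model forecast? And when is a forecast cheaper than training the target?

### 1.2 Our Contribution

We answer both questions in the minimax sense. The answers depend on the steepest item exponent $\kappa$ and on an index $\rho$ that describes the data.

| Data | $\rho$ | Largest $C^\kappa$ reachable from $N$ families | Least compute if $\kappa\le\rho$ |
|---|---|---|---|
| Responses to open-ended items | $1$ | $N\log M$ | $C^{\kappa}/\log M$ |
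| Responses to multiple-choice items | $1/2$ | $\sqrt N\log^{3/2}M$ | $C^{2\kappa}/\log^3M$ |
| Benchmark scores only | $0$ | at most $N^{o(1)}$ | does not occur |

In every row, the least compute has order $C(\log M)^{1-2/\kappa}$ when $\rho\le\kappa\le2$, and order $C$ when $\kappa\ge2$.

The lower bounds follow from one impossibility theorem, which covers any adaptive choice of families and scales. It holds even when the skills and loadings are known. Beyond the stated limits, the data cannot distinguish a target near chance from a nearly perfect one.

The upper bounds allow unknown multidimensional loadings and unobserved family effects. They work beyond the range in which single items can be calibrated. At the open-ended threshold, a steepest item that the target solves half the time has, with probability $1-O(1/\log M)$, been solved by no LLM on the leaderboard.

Section 2 gives the model and the theorems, Section 3 describes the forecasts, and Section 4 concludes. Related work and all proofs are in the supplement.

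## 2 Methodology

### 2.1 Setup for the Item-Level Model

Fix a path along which model size and training data grow, and measure compute in units of the smallest LLM. An LLM from family $l$ trained with compute $e^x$, $x\ge0$, has skill vector
$$\theta=\alpha_l+\beta x\in\mathbb R^K .$$
Item $m\in[M]$ has an unknown loading $\lambda_m\in\Lambda$ and an unknown intercept $b_m\in\mathbb R$. Given the skills, all responses are independent, and
$$\mathbb P(Y_m=1\mid\theta)=\gamma+(1-\gamma)\,\sigma(\lambda_m^\top\theta+b_m),\qquad \sigma(y)=\frac1{1+e^{-y}} .$$
The guessing parameter $\gamma\in[0,1)$ is known. The set $\Lambda\subset\mathbb R^K$ is known and compact, and
$$0<\kappa_0:=\min_{\lambda\in\Lambda}\lambda^\top\beta\ \le\ \kappa:=\max_{\lambda\in\Lambda}\lambda^\top\beta ,$$
where $\kappa$ is known. We call $\lambda_m^\top\beta$ the *exponent* of item $m$, and the list $(\lambda_m,b_m)_{m\in[M]}$ an *item bank*.

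The target has a specified family effect $\alpha_0$ and compute $C$, so its skill is $\theta^*=\alpha_0+\beta\log C$. We want its expected chance-corrected score $S^*=S(\theta^*)$, where
$$S(\theta)=\frac1M\sum_{m=1}^M\sigma(\lambda_m^\top\theta+b_m).$$
A forecast $\hat S$ is *$\varepsilon$-accurate* if $\mathbb E|\hat S-S^*|\le\varepsilon$ for every item bank. The constant forecast $1/2$ is $1/2$-accurate, so only $\varepsilon<1/2$ is of interest.

### 2.2 Data and Designs

A *run* is one evaluation of one LLM on all $M$ items. If the individual responses are recorded, we set $\rho=1$ when $\gamma=0$ and $\rho=1/2$ when $\gamma>0$. If only the fraction of correct responses is recorded, we set $\rho=0$. We consider two designs.

**Leaderboard design.** There are $N$ families with unobserved Gaussian effects. Each contributes one run at a random $x_l\in[0,1]$. It also contributes the scores of its smallest LLM on $K$ anchor benchmarks, which follow the beta model of Cai et al. (2025). Assumption B.1 in the supplement gives the details.

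**Ladder design.** The forecaster repeatedly chooses a family and a value $x\ge0$, pays $e^x$, and observes one run. Choices may be randomized and may depend on earlier outcomes. The available family effects form a fixed bounded set containing $\alpha_0$. The *price* $B^*$ is the infimum of the budgets within which some strategy is $\varepsilon$-accurate.

### 2.3 Theoretical Properties

Write $L=\log M$. Constants may depend on the fixed features of the model and on $\varepsilon$ and $r$ below, but not on $M$, $N$, $C$ or the item bank. Define
$$
\psi(z)=\begin{cases}\sqrt z,& z\ge L^{-2},\\ L^{-1}(L^2z)^{1/\rho},& 0<z<L^{-2},\end{cases}
$$
where the second line means $0$ if $\rho=0$. The value $\psi(z)$ measures the worth of a run whose odds of solving an item are $z$ times those of the target.

**Theorem 1.** *Fix $\eta>0$, $r\ge1$ and $\lambda\in\Lambda$. There is $c=c(\eta,r,\gamma)>0$ such that, for all large $M$ and every $\theta^*$, there are two priors on item banks with the following properties.*

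*(a) Under one prior $\mathbb ES^*\le\eta$, and under the other $\mathbb ES^*\ge1-\eta$.*

*(b) Suppose a strategy makes at most $M^r$ runs, at skills $\theta_1,\theta_2,\dots$ chosen adaptively and possibly at random, and always satisfies*
$$\sum_i\psi(z_i/c)\le1,\qquad z_i=\exp\{\lambda^\top(\theta_i-\theta^*)\}.\tag{1}$$
*Then the laws of its data under the two priors are within $\eta$ in total variation.*

*In particular, no such strategy is $\varepsilon$-accurate for $\varepsilon<(1-3\eta)/2$.*

The skills in Theorem 1 are arbitrary. It therefore also covers designs that vary model size and training tokens separately. The next two theorems show that (1) gives the correct threshold.

**Theorem 2 (reach).** *Consider the leaderboard design under Assumption B.1. Fix $\varepsilon\in(0,1/2)$ and $r\ge1$, and let $M^{1/r}\le N\le M^r$. There are $c_1,c_2>0$ such that the following hold for all large $M$.*

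*(a) If $\rho>0$, $C\ge L^{3/\kappa_0}$ and $C^\kappa\le c_1N^\rho L^{2-\rho}$, then an $\varepsilon$-accurate forecast exists.*

*(b) If $\rho>0$ and $C^\kappa\ge c_2N^\rho L^{2-\rho}$, then none exists.*

*(c) If $\rho=0$ and $C^\kappa\ge\exp(c_2\sqrt{\log N})$, then none exists.*

Averaging the responses into a score thus reduces a polynomial reach to a subpolynomial one, although the LLMs and their answers are unchanged. Guessing halves the exponent of $N$.

**Theorem 3 (price).** *Consider the ladder design. Fix $\varepsilon\in(0,1/2)$ and $r\ge1$, and let $M^{1/r}\le C\le M^r$. For all large $M$,*
$$
B^*\asymp\begin{cases}C^{\kappa/\rho}L^{1-2/\rho},&\kappa\le\rho,\\ C\,L^{1-2/\kappa},&\rho\le\kappa\le2,\\ C,&\kappa\ge2.\end{cases}
$$
*The upper bounds use only the target family and require knowledge of only $\kappa$ and $\gamma$.*

Each case has its own optimal experiment. In the first, one trains many LLMs of nearly minimal size. In the second, one trains about $\log M$ LLMs, each smaller than the target by a factor of about $(\log M)^{2/\kappa}$. In the third, one may as well train the target.

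A trained LLM can often be sampled again at a small cost. If these samples are conditionally independent, item-level data become more valuable still.

**Corollary 1.** *In the setting of Theorem 3, suppose that an LLM with compute $y$ costs $y$ to train, and that each independent run of it costs $y^\nu$, where $0\le\nu<1$. Then*
$$B^*=C^{\,\omega+o(1)},\qquad \omega=\frac{\kappa}{\rho+(\kappa-\nu\rho)_+}.$$
*Thus $\omega<1$ for item-level data, whereas $\omega=1$ for scores.*

**Remark 1.** The thresholds lie in a realistic range. Hawkins and Blankevoort (2026) report a gain of $0.58$ skill units per doubling of compute. Across their benchmarks, the 10th to 90th percentiles of item slopes span $0.25$ to $2.33$. These figures correspond to exponents of roughly $0.2$ to $1.9$.

## 3 Computation

### 3.1 Forecasts and Intervals from Scores

The middle case of Theorem 3 is attained by a linear formula. Let $x_0=\log C$, and let $x_1,\dots,x_n<x_0$ be distinct. For $0\le i\le n$, put
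$$S_i=S(\alpha_0+\beta x_i),\qquad e_i=\prod_{0\le j\le n,\ j\ne i}\coth\frac{\kappa(x_j-x_i)}4 .$$

**Proposition 1.** *Every item bank satisfies $\big|(-1)^{n+1}+2\sum_{i=0}^ne_iS_i\big|\le1$.*

Let $\tilde S_i$ be the observed chance-corrected score at $x_i$. The forecast
$$\hat S=\frac1{e_0}\Big\{\frac{(-1)^n}2-\sum_{i=1}^ne_i\tilde S_i\Big\}\tag{2}$$
then has absolute bias at most $\frac12\prod_{i=1}^n\tanh\{\kappa(x_0-x_i)/4\}$. By Hoeffding's inequality, adding
$$\frac{(\sum_{i\ge1}e_i^2)^{1/2}}{(1-\gamma)|e_0|}\sqrt{\frac{\log(2/\tau)}{2M}}$$
to this bound gives the half-width of an interval that covers $S^*$ with probability at least $1-\tau$ for every item bank.

### 3.2 Forecasts from Item Responses

The forecast in Theorem 2(a) uses a pilot sample to sort the items by solve rate. Frequently solved items are extrapolated individually. For the others it combines three devices:

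1. Weights based on the anchor scores correct for the family effects.
2. Weights based on $x_l$ estimate polynomials in the item's unknown exponent.
3. Products over blocks of runs estimate polynomials in a transform of its solve rate.

The resulting estimates are very noisy for any one item. They are nearly unbiased, however, and their average over the benchmark concentrates. Section B.3 gives the construction.

## 4 Conclusion and Future Work

When items differ, the limits of forecasting depend on the steepest item exponent, on guessing, and on whether individual responses are kept. The results give leaderboards a quantitative reason to publish item-level responses and to favor open-ended items.

Our bounds are worst-case over item banks, and their constants are not optimized. A known difficulty distribution could allow longer forecasts. The upper bounds rely on the logistic link and on conditional independence, and Theorem 2(a) treats the anchors as calibrated. Token probabilities carry information beyond binary responses and are outside our model. Finding the price of a forecast under these variations remains open.

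## 5 Significance Statement

Developers use small language models to predict how a large one will score. Within a standard model of item responses, we determine how far such predictions can reach and what they must cost. Individual answers can support forecasts far beyond the observed models, while average scores cannot. When items improve steeply enough with scale, a reliable forecast from scores costs a fixed fraction of training the large model itself.

---

# Supplement

## A Related Work

### Scaling Laws for Benchmarks

Ruan et al. (2024), Maia Polo et al. (2025) and Cai et al. (2025) model benchmark scores through a few skills shared across families. Our response model is the item-level version of the last of these. Without guessing or random family effects, it is used by Truong et al. (2026) with one skill and by Hawkins and Blankevoort (2026) with several.

Hu et al. (2024) forecast by sampling small LLMs many times on each item. Schaeffer et al. (2025) study why multiple-choice scores are hard to predict, and Li et al. (2026) select pilot runs adaptively for a parametric law. To our knowledge, none of these works gives minimax limits on reach or price. Singh and Singh (2026) describe what a fixed number of samples from one LLM identifies about pass@$k$.

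### Extrapolation and Functional Estimation

The factor $\log M$ for open-ended items parallels the horizon for unseen species (Orlitsky et al. 2016; Valiant and Valiant 2016). The power $3/2$ for multiple-choice items also appears in the one-sided Gaussian problem of Carpentier et al. (2021). Our use of a pilot sample followed by unbiased estimation of a polynomial approximation comes from Jiao et al. (2015) and Wu and Yang (2016). The additional difficulties here are that each item has an unknown exponent and loading, and that family effects make the items dependent.

Proposition 1 rests on the classical Chebyshev–Markov rational functions (Borwein et al. 1994). Demanet and Townsend (2019) study noisy analytic extrapolation. Blaschke products are standard extremal functions in optimal recovery (Micchelli and Rivlin 1977), and choosing a perturbation after seeing an adaptive design goes back to Bakhvalov (1971). Theorem 1 combines these two ideas with moment matching, using priors that absorb the design-dependent perturbation.

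## B Proofs of Theorems 1–3

### B.1 Assumptions

**Assumption B.1.** In the leaderboard design:

(a) The pairs $(\alpha_l,x_l)$ are i.i.d., and $\alpha_l\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The variable $x_l$ is independent of $\alpha_l$ and has a density $q$ on $[0,1]$ that is bounded away from zero.

(b) Given $\alpha_l$, the anchor scores $Z_{l1},\dots,Z_{lK}$ are independent of each other and of everything else, with
$$Z_{lk}\sim\mathrm{Beta}\big(\phi_k\mu_k(\alpha_{lk}),\ \phi_k\{1-\mu_k(\alpha_{lk})\}\big).$$
Each $\mu_k:\mathbb R\to(0,1)$ is continuous and strictly monotone.

(c) $\Sigma$, $q$, $\phi_k$ and $\mu_k$ are known.

We use two published facts.

* **Jackson's theorem.** A periodic function with Lipschitz constant $\ell$ is within $O(\ell/n)$ of a trigonometric polynomial of degree $n$. The polynomial is obtained by convolution with a positive even kernel, so the theorem can be applied to several variables in turn.
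* **Discretized normal approximation** (Chen et al. 2011, Theorem 7.1). A sum of independent Bernoulli variables with mean $m$ and variance $s^2$ is within $O(1/s)$ in total variation of $\mathcal N(m,s^2)$ rounded to the nearest integer.

Notation is local to each subsection. Terms $o(1)$ refer to $M\to\infty$ and are uniform over item banks and strategies.

### B.2 Proof for Theorem 1

**Lemma B.1.** *Let $\Psi$ be a polynomial divisible by $(1+v)^8$. Let $\Pi(v)=\prod_i\frac{v+r_i}{1+r_iv}$ be a finite product with $r_i\in[0,1)$ and $\tau=\sum_i(1-r_i)\le1$. Then the $k$th Taylor coefficient of $\Psi\cdot(\Pi-1)$ is $O_\Psi\{\tau(k+1)^{-4}\}$.*

*Proof.* On $|v|=1$, each factor has modulus one and $|1+r_iv|\ge|1+v|/2$. Hence the $i$th factor differs from $1$ by $O\{(1-r_i)|1+v|^{-1}\}$. For $1\le j\le4$, its $j$th derivative is $O\{(1-r_i)|1+v|^{-2j}\}$. The product rule gives
$$|\Pi-1|\lesssim\tau|1+v|^{-1},\qquad|\Pi^{(j)}|\lesssim\tau|1+v|^{-2j}.$$
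Since $|\Psi^{(4-j)}|\lesssim|1+v|^{4+j}$, both $\Psi\cdot(\Pi-1)$ and its fourth derivative are $O(\tau)$ on the circle. Cauchy's estimates finish the proof. ∎

**Lemma B.2.** *If real numbers $e_1,\dots,e_d$ satisfy $\sum_k|e_k|\le1/4$, then there are $t_0,\dots,t_d\in(-1,1)$ with $\sum_jT_k(t_j)=e_k$ for $1\le k\le d$. Here $T_k$ is the $k$th Chebyshev polynomial.*

*Proof.* Let $P$ be the degree-$d$ Taylor polynomial of $\exp(-2\sum_ke_ku^k/k)$. On the closed unit disc, $|P-1|\le e^{1/2}-1<1$. Put
$$R(u)=P(u)+u^{2d+2}P(1/u).$$
The ratio of the second term to the first is analytic in the disc, has modulus one on the circle, and vanishes at $0$. So $R$ has no zero inside the disc and, being palindromic, none outside.

Since $R(\pm1)=2P(\pm1)\ne0$, the zeros form $d+1$ pairs $e^{\pm\mathrm i\varphi_j}$ with $0<\varphi_j<\pi$. Therefore
$$\log R(u)=-2\sum_{k\ge1}\frac{u^k}k\sum_j\cos k\varphi_j .$$
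Compare coefficients up to order $d$ and take $t_j=\cos\varphi_j$. ∎

It suffices to prove the theorem for small $\eta$, with $O(\eta)$ in place of $\eta$. Give every item the loading $\lambda$, and describe it by $w=\exp(\lambda^\top\theta^*+b)$. The item contributes $w/(1+w)$ to $MS^*$. Run $i$ answers it correctly with probability
$$p_i(w)=\frac{\gamma+z_iw}{1+z_iw}.$$

**Step 1: two polynomials.** Let $\mu$ be normalized arc length on $|v|=1$. We claim that there are real polynomials $\Psi_\pm$, divisible by $(1+v)^8$, such that
$$1+\operatorname{Re}\{v\Psi_\pm(v)\}\ge4\eta\ \text{ on }|v|=1,\qquad\pm\Psi_\pm(0)\ge2-13\eta.\tag{B.1}$$

Choose continuous probability densities $k_\pm\ge5\eta$ on the circle, invariant under conjugation, with $k_\pm(-1)=1$ and $\pm\int k_\pm\operatorname{Re}v\,d\mu\ge1-6\eta$. By Fejér's theorem, $k_\pm-1$ is a uniform limit of functions $\operatorname{Re}(v\Psi)$ with $\Psi$ a real polynomial. Along this sequence $\Psi(-1)\to0$, so we may subtract a constant and assume $\Psi(-1)=0$.

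The polynomial $\Psi\cdot[1-\{(1-v)/2\}^n]^8$ is divisible by $(1+v)^8$ and tends to $\Psi$ uniformly on the circle as $n\to\infty$. Since $\Psi(0)=2\int\operatorname{Re}(v\Psi)\operatorname{Re}v\,d\mu$, the claim follows.

**Step 2: priors on difficulty distributions.** Let $d=\lceil(r+4)\log_2M\rceil$ and $D=Ad$, where $A\ge1/\eta$ is a large constant. For $z>0$, let $\zeta(z)\in(0,1)$ solve $\zeta/(1-\zeta)^2=zD^2$. Put $\zeta_*=\zeta(1)$, so that $1-\zeta_*\le1/D$. Define
$$u=\frac{v+\zeta_*}{1+\zeta_*v},\qquad w=D^2(2-u-u^{-1}).$$
The map $v\mapsto u$ is an automorphism of the disc, and $w\in[0,4D^2]$ on the circle. With $\zeta=\zeta(z)$,
$$1+zw=\frac{(1-\zeta u)(u-\zeta)}{(1-\zeta)^2\,u}.\tag{B.2}$$

For a power series $\Psi$ with real, absolutely summable coefficients, let $G_\Psi$ be the image under $w$ of the measure $[1+\operatorname{Re}\{u^dv\Psi(v)\}]\,d\mu$. By conjugation symmetry,
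$$\int f\,dG_\Psi=\int f(w)\,d\mu+\int f(w)\,u^dv\,\Psi(v)\,d\mu.\tag{B.3}$$
If the last integrand is analytic in the disc, its integral equals its value at $v=0$. Hence $G_\Psi$ has total mass one, and its first $d$ moments do not depend on $\Psi$. By (B.2), $v/(1+w)=(1-\zeta_*)^2u/(1-\zeta_*u)^2$, so also
$$\int\frac w{1+w}\,dG_\Psi=\text{const}-\frac{\zeta_*^{d+1}}{(1+\zeta_*)^2}\Psi(0).\tag{B.4}$$

Let $\xi(v)=\sum_{k\ge0}\xi_kv^k$, where the $\xi_k$ are independent and uniform on $[-\eta(k+1)^{-2},\eta(k+1)^{-2}]$. The two priors take $\Psi=\Psi_++\xi$ and $\Psi=\Psi_-+\xi$.

Lemma B.1 applies to $\Pi=u^d$ with $\tau\le1/A$. For large $A$, it gives $|(u^d-1)\Psi_\pm|\le\eta$ on the circle. Since $|\xi|\le2\eta$, (B.1) shows that the density defining $G_\Psi$ is at least $\eta$. Thus $G_\Psi$ is a probability measure.

The coefficient in (B.4) is at least $(1-2/A)/4$. The prior means of (B.4) therefore differ by at least $1-O(\eta)$. Steps 4 and 5 construct banks from $G_\Psi$ for which the mean of $S^*$ is within $o(1)$ of (B.4). Because $S^*\in[0,1]$, this will prove (a).

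**Step 3: absorbing the design.** Condition on the internal randomness of the strategy. Its transcript $\omega$ then takes finitely many values and determines the $z_i$.

Call a run *strong* if $z_iD^2>1/20$, and *weak* otherwise. Take $c<1$ so small that $cD^2/L^2\le1/20$. Every strong run has $z_i/c\ge L^{-2}$. If $\rho>0$, every weak run satisfies $(z_iD^2)^{1/\rho}\le D\sqrt c\,\psi(z_i/c)$. So (1) gives
$$\sum_{\rm strong}\sqrt{z_i}\le\sqrt c,\qquad\#\{\text{strong runs}\}\le5D\sqrt c,\qquad\sum_{\rm weak}(z_iD^2)^{1/\rho}\le D\sqrt c,\tag{B.5}$$
where the last bound is needed only for $\rho>0$.

Write $\zeta_i=\zeta(z_i)$ and define
$$\Pi_\omega=\prod_{\rm strong}\Big(\frac{u-\zeta_i}{1-\zeta_iu}\Big)^2=\prod_{\rm strong}\Big(\frac{v+r_i}{1+r_iv}\Big)^2,\qquad r_i=\frac{\zeta_*-\zeta_i}{1-\zeta_*\zeta_i}\in[0,1).$$
Strong runs have $\zeta_i\ge1/25$, and hence
$$1-r_i\le\frac{2(1-\zeta_*)}{1-\zeta_i}\le2\sqrt{z_i/\zeta_i}\le10\sqrt{z_i}.$$
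Let $\Delta=\Psi_+-\Psi_-$ and $e_\omega=\Delta\cdot(\Pi_\omega-1)$. By Lemma B.1 and (B.5), for small $c$ the $k$th coefficient of $e_\omega$ has modulus at most $\eta^2(k+1)^{-4}$, for every $\omega$.

Let $E$ be the event that $|\xi_k|\le\eta(k+1)^{-2}-\eta^2(k+1)^{-4}$ for all $k$. Then $\mathbb P(E)\ge1-2\eta$. Translation by $e_\omega$ maps $E$ into the support of $\xi$ and preserves its measure.

Write $P_\Psi(\omega)$ for the probability of $\omega$ given $\Psi$, and $\bar P_\pm$ for the two prior mixtures. Since $\Psi_++\xi+e_\omega=\Psi_-+\xi+\Delta\Pi_\omega$,
$$\bar P_+(\omega)\ge\mathbb E\big[1_E\,P_{\Psi_-+\xi+\Delta\Pi_\omega}(\omega)\big],\qquad\bar P_-(\omega)\ge\mathbb E\big[1_E\,P_{\Psi_-+\xi}(\omega)\big].$$
Suppose that, uniformly over $\Psi=\Psi_-+\xi$ with $\xi\in E$,
$$\sum_\omega\big\{P_\Psi(\omega)-P_{\Psi+\Delta\Pi_\omega}(\omega)\big\}_+=o(1).\tag{B.6}$$
Then $\sum_\omega\min\{\bar P_+(\omega),\bar P_-(\omega)\}\ge1-2\eta-o(1)$, which is (b).

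**Step 4: item responses.** Draw $w_1,\dots,w_M$ independently from $G_\Psi$. Then $P_\Psi(\omega)=\prod_mq_m$, where
$$q_m=\int\ell_m\,dG_\Psi,\qquad\ell_m(w)=\prod_ip_i(w)^{y_{im}}\{1-p_i(w)\}^{1-y_{im}}.$$
By (B.3), adding $\Delta\Pi_\omega$ to $\Psi$ changes $q_m$ by
$$\delta_m=\frac1{2\pi\mathrm i}\oint_{|u|=1}\ell_m\,\Pi_\omega\,\Delta\,u^d\,\frac{1-\zeta_*^2}{(1-\zeta_*u)^2}\,du .$$
By (B.2), the only possible poles of $\ell_m$ in the punctured disc are the $\zeta_i$. Those of strong runs are cancelled by $\Pi_\omega$, and those of weak runs satisfy $\zeta_i\le1/20$. Moving the contour to $|u|=1/2$ gives
$$|\delta_m|\lesssim2^{-d}\oint_{|u|=1/2}|\ell_m\Pi_\omega|\,|du|.\tag{B.7}$$

Fix $u$ on this contour. Write $|\ell_m\Pi_\omega|=\prod_ih_i(y_{im})$, assigning to each strong run its factor of $\Pi_\omega$. For a strong run, (B.2) gives
$$h_i(0)+h_i(1)\le\Big|\frac{u-\zeta_i}{1-\zeta_iu}\Big|\Big(1+\frac2{|1+z_iw|}\Big)\le1+\frac{2(1-\zeta_i)^2|u|}{|1-\zeta_iu|^2}\le2 .$$
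For a weak run, $|w|\le4.5D^2$ implies $p_i=\gamma+t$ with $|t|\le6z_iD^2$. If $\gamma=0$, then $h_i(0)+h_i(1)\le1+2|t|$. If $\gamma>0$, use $|s+t|\le s+\operatorname{Re}t+|t|^2/(2s)$, valid for $s>0$, to obtain
$$h_i(0)+h_i(1)=|\gamma+t|+|1-\gamma-t|\le1+\frac{|t|^2}{2\gamma(1-\gamma)} .$$
By (B.5), the product of these bounds along any transcript is $\exp\{O(D\sqrt c)\}$, which is at most $M$ for small $c$.

Dividing each $h_i$ by its bound gives a sequential sub-probability rule for the responses to item $m$. Let the other items respond as usual. Summing over transcripts gives
$$\sum_\omega\prod_ih_i(y_{im})\prod_{m'\ne m}q_{m'}\le M.\tag{B.8}$$
Finally, since $q_m$ and $q_m+\delta_m$ are nonnegative,
$$\Big\{\prod_mq_m-\prod_m(q_m+\delta_m)\Big\}_+\le\sum_m|\delta_m|\prod_{m'\ne m}q_{m'} .$$
By (B.7) and (B.8), the sum in (B.6) is $O(M^22^{-d})=o(1)$.

**Step 5: scores.** We may assume $\gamma=0$, because guessing can be simulated from a count $k$ by adding a $\mathrm{Binomial}(M-k,\gamma)$ variable.

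We build a deterministic bank from $G_\Psi$. Put $t=1-w/(2D^2)\in[-1,1]$ and $M'=M-4d^2(d+1)$. First place $M'$ items at the $(j-\frac12)/M'$ quantiles of $G_\Psi$, $j\in[M']$. For any function $f$, the sum of $f$ over these items differs from $M'\int f\,dG_\Psi$ by at most half the total variation of $f$. For $f=T_k(t)$, call this difference $\epsilon_k$. Then $|\epsilon_k|\le k$.

Next add $4d^2$ copies of the points given by Lemma B.2 with $e_k=-\epsilon_k/(4d^2)$. The resulting bank has $M$ items and satisfies
$$\sum_mT_k(t_m)=M'\int T_k(t)\,dG_\Psi,\qquad1\le k\le d .$$
By Step 2, its first $d$ power sums do not depend on $\Psi$. Its value of $S^*$ is within $O(d^3/M)$ of (B.4).

In a weak run, the count has generating function $\prod_m(1+sz_iw_m)/(1+z_iw_m)$, and $z_iw_m\le1/5$. Expanding the logarithm shows that these functions differ by $O(M5^{-d})$ on $|s|=1$ for any two of our banks. The two laws of the count are therefore within $O(M^25^{-d})$ in total variation.

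In a strong run, the mean and variance of the count are within $O(d^3)$ of
$$M\int p_i\,dG_\Psi\qquad\text{and}\qquad M\int p_i(1-p_i)\,dG_\Psi.\tag{B.9}$$
The second quantity is $\gtrsim M/D^2$. Indeed, the defining density is at least $\eta$, we have $1/(20D^2)<z_i\le1$, and $w=\zeta_*|1-v|^2/|1+\zeta_*v|^2\asymp1$ on a fixed arc around $v=\mathrm i$. By the discretized normal approximation, the count is within $O(d^3D/\sqrt M)$ in total variation of a rounded normal variable with parameters (B.9), clipped to $[0,M]$.

Consider a surrogate experiment in which weak runs are answered by one fixed bank from our construction, and strong runs by these normal variables. There are at most $M^r$ weak runs and $O(D)$ strong runs. Coupling the runs in order shows that the surrogate is within $o(1)$ of the true experiment in total variation.

In the surrogate, $P_\Psi(\omega)$ depends on $\Psi$ only through $\int(1+z_iw)^{-j}dG_\Psi$, for $j=1,2$ and strong runs $i$. The function $(1+z_iw)^{-j}u^dv\,\Delta\Pi_\omega$ is analytic in the disc and vanishes at $v=0$. By (B.3), the sum in (B.6) is therefore zero for the surrogate. This proves (b) for scores.

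For the last assertion of the theorem, clip $\hat S$ to $[0,1]$. By (a) and (b), its mean absolute errors under the two priors sum to at least $1-3\eta$. ∎

### B.3 Proof for Theorem 2

**Parts (b) and (c).** Choose $\lambda\in\Lambda$ with $\lambda^\top\beta=\kappa$, and reveal all $(\alpha_l,x_l,Z_l)$ to the forecaster. Their law does not depend on the item bank. We have
$$z_l=C^{-\kappa}\exp\{\lambda^\top(\alpha_l-\alpha_0)+\kappa x_l\}.$$
If $\rho>0$, then $\psi(z)\le L^{2/\rho-1}z^{1/\rho}$ for every $z$. Hence
$$\mathbb E\sum_l\psi(z_l/c)\lesssim NL^{2/\rho-1}C^{-\kappa/\rho}\le c_2^{-1/\rho}.$$
If $\rho=0$, then $\max_l\lambda^\top\alpha_l=O(\sqrt{\log N})$ with probability $1-o(1)$. On that event, every $z_l/c$ is below $L^{-2}$ when $c_2$ is large.

In both cases, (1) holds with probability at least $1-\eta$ for large $c_2$. The data laws under the priors of Theorem 1 are then within $2\eta$ in total variation. Taking $\eta<(1-2\varepsilon)/4$ proves (b) and (c).

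**Part (a).** Put $H=\log C$, so that $\kappa_0H\ge3\log L$ and $H=O(L)$. Let
$$D=\lfloor\delta L\rfloor,\qquad d=\lceil L^{3/4}\rceil,\qquad n=\lfloor N/3\rfloor,\qquad h=\lfloor n/D\rfloor,\qquad g=h^\rho .$$
Form three disjoint groups of $n$ families, called the pilot, probing and pooling groups.

The small constants $\delta$ and $\eta$ are chosen in Steps 6 and 5, respectively. Implied constants below do not depend on them. We then take $c_1$ so small that
$$C^\kappa\le\eta^2gD^2.\tag{B.10}$$

**Step 1: family effects.** Let $m(\lambda)=\mathbb Ee^{\lambda^\top\alpha}$ and $t(\lambda)=\lambda^\top\alpha_0-\log m(\lambda)$. For bounded measurable $\chi$, put
$$f_\chi(\lambda)=\mathbb E\{\chi(Z)e^{\lambda^\top\alpha}\}/m(\lambda).$$

These functions are dense among the continuous functions on $\Lambda$. To see this, suppose a signed measure $\varpi$ annihilates them all. Then $F(\alpha)=\int e^{\lambda^\top\alpha}m(\lambda)^{-1}d\varpi(\lambda)$ satisfies $\mathbb E\{F(\alpha)\mid Z\}=0$. The density of $Z$ given $\alpha$ is the product of a positive function of $z$, a bounded positive function of $\alpha$, and
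$$\exp\Big\{\sum_k\phi_k\mu_k(\alpha_k)\log\frac{z_k}{1-z_k}\Big\}.$$
Each $\mu_k$ is injective, so uniqueness of Laplace transforms gives $F=0$. A second application gives $\varpi=0$, and density follows from the Hahn–Banach theorem.

Take a continuous partition of unity $\varphi_1,\dots,\varphi_J$ on $\Lambda$ and numbers $t_j$ such that $|t(\lambda)-t_j|\le\varepsilon$ on the support of $\varphi_j$. Choose $\chi_j$ so that $f_j=f_{\chi_j}$ is uniformly within $\varepsilon/(4J)$ of $\varphi_j$. Since $\sigma$ is $\frac14$-Lipschitz,
$$\Big|\sum_jf_j(\lambda)\sigma(y+t_j)-\sigma\{y+t(\lambda)\}\Big|\le\varepsilon/2\qquad\text{for all }y\in\mathbb R,\ \lambda\in\Lambda.\tag{B.11}$$

**Step 2: one item.** Fix an item $(\lambda,b)$, and let $a=\lambda^\top\beta$ and $s=\sigma(\lambda^\top\theta^*+b)$. Put
$$X_l=\frac{Y_l-\gamma}{1-\gamma},\qquad p_l=\sigma(b+ax_l+\lambda^\top\alpha_l),\qquad p=\mathbb Ep_l=\mathbb EX_l,\qquad Q(a)=\mathbb Ee^{ax}.$$
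Then $p\asymp\min(1,e^b)$, $\mathbb Ep_l^2\lesssim p^2$ and $\mathbb EX_l^2\lesssim\gamma+p$.

Suppose $p\le2L^{-2}$. Since $0\le e^y-\sigma(y)\le e^{2y}$, all bounded $\chi$ and $W$ satisfy
$$\mathbb E\{\chi(Z)W(x)X\}=p\,f_\chi(\lambda)\frac{\mathbb E\{W(x)e^{ax}\}}{Q(a)}+O(p^2\|\chi\|_\infty\|W\|_\infty).\tag{B.12}$$
Define
$$F_j(p,a)=\sigma\{\log p+aH-\log Q(a)+t_j\},\qquad s^\circ=\sum_jf_j(\lambda)F_j(p,a).$$
If $p\le2L^{-2}$, then $p=e^bm(\lambda)Q(a)\{1+O(p)\}$, and (B.11) gives $|s-s^\circ|\le\varepsilon/2+o(1)$. If $p\ge L^{-2}/2$, then $s=1-o(1)$, because $aH\ge3\log L$.

**Step 3: polynomials in the exponent.** Let $P(a)=\sum_kP_ka^k$ have degree at most $d$, and let $\|P\|$ be its supremum norm on $[0,\kappa]$. Then $|P_k|\le e^{O(d)}\|P\|$.

Define $W_P$ by requiring that $qW_P$ be a polynomial of degree at most $3d$ and that
$$\mathbb E\{W_P(x)x^k\}=k!\,P_k,\qquad0\le k\le3d .$$
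The map $P\mapsto W_P$ is linear. Expand $qW_P$ in shifted Legendre polynomials, whose coefficients are $e^{O(d)}$. This gives
$$\|W_P\|_\infty\le\Gamma\|P\|,\qquad\Gamma=e^{O(d)}d!=e^{o(L)}.$$
Taylor's formula of order $3d$ then gives $|\mathbb E\{W_P(x)e^{ax}\}-P(a)|\le e^{-d}\|P\|$ on $[0,\kappa]$.

Let $U_j[P]$ be the average of $\chi_j(Z_l)W_P(x_l)X_l$ over the probing group. For every item, $|\mathbb EU_j[P]|\lesssim\Gamma p\|P\|$. If $gp\le2L^4$, then $\Gamma p=o(1)$, because $g$ exceeds a fixed positive power of $M$. In that case (B.12) yields
$$\mathbb EU_j[P]=p\,\big\{f_j(\lambda)P(a)/Q(a)+o(\|P\|)\big\}.\tag{B.13}$$

Write $a=\kappa\cos^2\varsigma$. If $gp\le2L^4$, then by (B.10) the argument $y$ of $\sigma$ in $F_j$ is at most $O(\log L)-H(\kappa-a)$. Hence
$$|\partial_\varsigma(QF_j)|\lesssim1+H\sqrt{\kappa-a}\,\min(1,e^y)\lesssim\sqrt{L\log L}=o(d).\tag{B.14}$$
By Jackson's theorem, there is a polynomial $P_{j,p}$ of degree at most $d$ with $\|P_{j,p}-QF_j(p,\cdot)\|=o(1)$.

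**Step 4: polynomials in the solve rate.** Form $D$ disjoint blocks of $h$ families from the pooling group, and put
$$V_k=\prod_{l\in\text{block }k}(1-gX_l/h),\qquad v(p)=1-(1-gp/h)^h .$$
Then $\mathbb EV_k=1-v(p)$ and $1-e^{-gp}\le v(p)\le1$. Moreover $\mathbb EV_k^2=O(1)$. If $\gamma=0$, this holds because $V_k\in\{0,1\}$. If $\gamma>0$, each factor has second moment at most $1+O(1/h)$.

For $0<gp\le2$, define
$$\Phi_j\{v(p),a\}=Q(a)F_j(p,a)\,\frac{v(p)}{gp}.$$
Set $\Phi_j(0,a)=0$, and extend $\Phi_j$ to $v\in[0,1]$ by keeping it constant in $v$ beyond $v(2/g)$.

By (B.10), $F_j=R\,gp/(1+R\,gp)$ for some $R=R(a)\lesssim\eta^2D^2$. So $F_j$ has Lipschitz constant $O(\eta D)$ in $\sqrt{gp}$. On $gp\le2$, both $\sqrt{gp}$ and $v/(gp)$ are $O(1)$-Lipschitz functions of $\sqrt v$. With $v=\sin^2\vartheta$, it follows that $\Phi_j$ is $O(\eta D)$-Lipschitz in $\vartheta$. By (B.14), it is $o(d)$-Lipschitz in $\varsigma$.

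Jackson's theorem gives a polynomial $A_j(v,a)$, of degree at most $D$ in $v$ and $d$ in $a$, that is uniformly within $O(\eta)$ of $\Phi_j$. Subtracting $A_j(0,a)$ at most doubles the error. We may therefore write
$$A_j(v,a)=v\sum_{k=0}^{D-1}(1-v)^kA_{jk}(a),\qquad\|A_{jk}\|\le e^{O(D)} .$$

**Step 5: the forecast and its bias.** Let $\hat p$ be the pilot average of $X_l$. Define $\hat s$ in four cases.

1. If $g\hat p\le1$, set $\hat s=g\sum_j\sum_{k<D}V_1\cdots V_k\,U_j[A_{jk}]$.
2. If $1<g\hat p\le L^4$, set $\hat s=\hat p^{-1}\sum_jU_j[P_{j,\hat p}]$.
3. If $L^4/g<\hat p\le L^{-2}$, let $\hat f_j$ and $\hat x$ be the pilot averages of $\chi_j(Z_l)X_l/\hat p$ and $x_lX_l/\hat p$. Let $\hat a\in[0,\kappa]$ minimize $|(\log Q)'(a)-\hat x|$. Set $\hat s=\sum_j\hat f_jF_j(\hat p,\hat a)$, clipped to $[0,1]$.
4. If $\hat p>L^{-2}$, set $\hat s=1$.

The forecast $\hat S$ is the average of $\hat s$ over the $M$ items.

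Let $\mathcal P$ denote the pilot data for all items. Let $E$ be the event $|\hat p-p|\le\eta(p+1/g)$. Bernstein's inequality and $n\ge Dg^{1/\rho}$ give, for a constant $c'>0$,
$$\mathbb P(E^c)\le2\exp\{-c'\eta^2D(1+gp)\}.\tag{B.15}$$

We examine the four cases on $E$.

In case 1, $gp\le2$. Write $v=v(p)$, so that $gp/v=O(1)$. Independence, linearity and (B.13) give
$$\mathbb E(\hat s\mid\mathcal P)=g\sum_j\mathbb EU_j[A_j(v,\cdot)/v]=\frac{gp}v\sum_j\Big\{\frac{f_j(\lambda)A_j(v,a)}{Q(a)}+o(1)\Big\}=s^\circ+O(\eta).$$

In case 2, $gp\le2L^4$ and $\hat p/p=1+O(\eta)$. So (B.13) again gives $\mathbb E(\hat s\mid\mathcal P)=s^\circ+O(\eta)$.

In case 3, $L^4/(2g)\le p\le2L^{-2}$. The pilot averages of $X_l$, $x_lX_l$ and $\chi_j(Z_l)X_l$ then have standard deviation $O(pL^{-2})$. With probability $1-o(1)$, all are within $pL^{-3/2}$ of their means. Since $(\log Q)''$ is bounded away from zero, (B.12) gives
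$$\hat a-a=O(L^{-3/2})=o(1/H),\qquad\hat f_j=f_j(\lambda)+o(1).$$
Before clipping, $\hat s$ is therefore $s^\circ+o(1)$, and clipping cannot move it farther from $s$.

In case 4, $p\ge L^{-2}/2$, so $|\hat s-s|=o(1)$.

Off $E$, in every case, $|\mathbb E(\hat s\mid\mathcal P)|\lesssim\Gamma(1+gp)$. For case 1 this uses $gp/v\lesssim1+gp$. Since $\Gamma=e^{o(D)}$, (B.15) shows that $E^c$ contributes $o(1)$. Altogether,
$$\mathbb E\big|\mathbb E(\hat s\mid\mathcal P)-s\big|\le\varepsilon/2+O(\eta)+o(1)\le3\varepsilon/4\tag{B.16}$$
for small $\eta$ and large $M$.

**Step 6: fluctuations.** In cases 3 and 4, $\hat s$ is determined by $\mathcal P$. In cases 1 and 2, it is a sum of at most $JD$ terms of the form $V_1\cdots V_k\,gU_j[P]$, with $\|P\|\le e^{O(D)}$. Since $g^2(\gamma+p)/n\lesssim1+gp$,
$$\mathbb E(\hat s^2\mid\mathcal P)\le e^{O(D)}(1+gp)^2 .$$

Let $\mathcal F$ consist of $\mathcal P$ and all $(\alpha_l,x_l,Z_l)$. Given $\mathcal F$, the estimates for different items are independent. The mean $\mathbb E(\hat s\mid\mathcal F)$ is obtained by replacing each non-pilot $X_l$ by $p_l$.

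After this replacement, each $V_k$ lies in $[0,1]$ and, by the Efron–Stein inequality, has variance $O\{(gp)^2/h\}$. Likewise $gU_j[P]$ has variance at most $e^{O(D)}(gp)^2/n$. The factors are independent, so
$$\operatorname{Var}\{\mathbb E(\hat s\mid\mathcal F)\mid\mathcal P\}\le e^{O(D)}(1+gp)^4/h .$$
By (B.15), $(1+gp)^4\,\mathbb P(g\hat p\le L^4)=O(L^{16})$. Combining these bounds,
$$\mathbb E\big|\hat S-\mathbb E(\hat S\mid\mathcal P)\big|\le e^{O(D)}L^8\big(M^{-1/2}+h^{-1/2}\big).$$
Since $h\gtrsim M^{1/r}/L$, this is $o(1)$ for small $\delta$. Together with (B.16), it proves (a). ∎

**Remark B.1.** We need two variants of part (a).

First, suppose all runs come from the target family. Then $t(\lambda)=0$, and the proof applies with $J=1$, $\chi_1=1$ and $t_1=0$. No anchors are needed.

Second, $x$ may be uniform on the grid $\{0,\frac1{3d},\dots,1\}$. The moment equations for $W_P$ are then solved using the Lagrange polynomials of the grid, whose coefficients are also $e^{O(d)}$. All bounds on $Q$ remain uniform in $d$.

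### B.4 Proofs for Proposition 1, Theorem 3 and Corollary 1

**Proof of Proposition 1.** Absorb $\lambda^\top\alpha_0$ into $b$, and first consider one item with exponent $\kappa$. Put $y=e^{b/2}$ and $s_i=e^{-\kappa x_i/2}$, so that $\sigma(b+\kappa x_i)=y^2/(y^2+s_i^2)$. Let
$$\Pi(y)=\prod_{j=0}^n\frac{y-\mathrm is_j}{y+\mathrm is_j},\qquad R(y)=\frac{\Pi(y)+\Pi(-y)}2 .$$
For real $y$, $|R(y)|\le1$. The function $R$ is even and bounded at infinity, with simple poles at $\pm\mathrm is_j$. Comparing residues and the value at $0$ gives
$$R(y)=(-1)^{n+1}+2\sum_{i=0}^n\Big(\prod_{j\ne i}\frac{s_i+s_j}{s_i-s_j}\Big)\frac{y^2}{y^2+s_i^2}.$$
The product in parentheses equals $e_i$, so the inequality holds for this item.

For $0<\varrho<1$ and $z>0$, Stieltjes inversion gives the classical identity
$$\frac{z^\varrho}{1+z^\varrho}=\int_0^\infty\frac z{z+t}\cdot\frac{\sin\pi\varrho}\pi\,\frac{t^{\varrho-1}}{1+2t^\varrho\cos\pi\varrho+t^{2\varrho}}\,dt ,$$
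in which the weight is a probability density. Take $\varrho=a/\kappa$ and $z=e^{\kappa x+b/\varrho}$. This shows that the curve of an item with exponent $a<\kappa$ is a mixture of curves with exponent $\kappa$. The inequality is preserved under mixtures and under averaging over items. ∎

**Proof of Theorem 3.** For large $M$, the claimed order equals
$$B_0=\min\{C,\ CL^{1-2/\kappa},\ C^{\kappa/\rho}L^{1-2/\rho}\},$$
with the last term omitted if $\rho=0$.

*Lower bound.* A strategy with budget $B\le C$ makes at most $M^r$ runs. Apply Theorem 1 with $\eta<(1-2\varepsilon)/3$ and $\lambda^\top\beta=\kappa$. The family effects are bounded, so a run of cost $y\in[1,C]$ has $z/c\le A(y/C)^\kappa$ for a constant $A\ge1$.

The function $y\mapsto\psi\{A(y/C)^\kappa\}/y$ is monotone on each side of $y_0=C(AL^2)^{-1/\kappa}$. Its maximum on $[1,C]$ is therefore attained at $1$, $y_0$ or $C$. The three values have orders
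$$L^{2/\rho-1}C^{-\kappa/\rho},\qquad L^{2/\kappa-1}/C,\qquad1/C,$$
with the first replaced by $0$ if $\rho=0$. Hence $\sum_i\psi(z_i/c)\lesssim B/B_0$. If $B$ is a small enough multiple of $B_0$, then (1) holds and the strategy is not $\varepsilon$-accurate.

*Upper bound for $\kappa\ge2$.* Train the target. Its observed chance-corrected score has mean absolute error $O(M^{-1/2})$.

*Upper bound for $\rho\le\kappa\le2$.* Let $n=\lfloor L/8\rfloor$ and $A'=\log(2/\varepsilon)$. Train the target family at
$$x_i=\log C-\kappa^{-1}\{2\log(n/A')+i/n\},\qquad1\le i\le n .$$
These values are nonnegative for large $M$. The total cost is at most $nC(A'/n)^{2/\kappa}=O(CL^{1-2/\kappa})$.

Use the forecast (2). With $z_i=e^{-\kappa(x_0-x_i)}\ge(A'/n)^2/e$, its bias is at most
$$\frac12\prod_{i=1}^n\frac{1-\sqrt{z_i}}{1+\sqrt{z_i}}\le e^{-A'}=\varepsilon/2 .$$
Its weights satisfy
$$\Big|\frac{e_i}{e_0}\Big|\le\prod_{j\ge1,\ j\ne i}\coth\frac{|i-j|}{4n}\le\frac{(5n)^{n-1}}{(i-1)!\,(n-i)!}\le(10e)^n\le M^{0.42}.$$
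Its standard deviation is therefore $O(\sqrt n\,M^{-0.08})=o(1)$.

*Upper bound for $\kappa\le\rho$.* Train $N=\lceil A''C^{\kappa/\rho}L^{1-2/\rho}\rceil$ LLMs of the target family, at independent uniform $x\in[0,1]$. The cost is at most $eN$. For large $M$, the number $N$ lies between two fixed positive powers of $M$ whose exponents do not depend on $A''$. If $A''$ is large enough, Theorem 2(a) and Remark B.1 give an $\varepsilon$-accurate forecast. ∎

**Proof of Corollary 1.** With budget $B\le C$, there are at most $M^r$ runs, and every trained LLM has compute at most $B$.

Let $\rho=0$. If $B<y_0$, every term in (1) vanishes, so $B^*\ge y_0=C^{1-o(1)}$. Training and evaluating the target costs at most $2C$.

Now let $\rho>0$. A run at compute $y$ costs $y^\nu$, so
$$\sum_i\psi(z_i/c)\lesssim L^3B\max_{1\le y\le B}(y/C)^{\kappa/\rho}y^{-\nu}=L^3\,C^{-\kappa/\rho}B^{1+(\kappa/\rho-\nu)_+}.$$
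Theorem 1 gives $B^*\ge C^{\omega-o(1)}$.

For the upper bound, take $y=1$ if $\kappa\le\nu\rho$, and $y=C^\omega$ otherwise. Train $3d+1$ LLMs of the target family on the grid of Remark B.1, shifted by $\log y$. Make $N=\lceil(C/y)^{\kappa/\rho}\rceil$ runs, each on a uniformly chosen one of these LLMs. Theorem 2(a) and Remark B.1, applied with $C/y$ in place of $C$, give an $\varepsilon$-accurate forecast. The cost is $O(dy+Ny^\nu)=C^{\omega+o(1)}$. ∎
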